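# Simpler Analysis of Fine-Tuning with Pre-Training Data by Splitting the SGD Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing pre-training data during fine-tuning reduces gradient noise at the price of a bias. Liu et al. quantified this trade-off by an excess risk bound for smooth objectives under the Polyak–Łojasiewicz condition. We give a simpler proof by splitting each update into two moves. The first carries the whole gradient of the reused data and obeys a deterministic inequality. The second is centered noise. Consequently, the mean and variance of the reused gradient, the variance of the mixed gradient and the batch size never appear. The proof needs fewer assumptions and gives smaller constants. We also show that the original statement omits a necessary lower bound on its logarithmic factor. The original argument needs this factor to be at least $1$, and ours needs $1/2$.

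## 1 Introduction

A model is usually adapted to a small target data set by fine-tuning it on that set alone. Experiments show that it can help to keep some pre-training examples in the training stream [1, 2]. Liu et al. [1] explained this by analyzing stochastic gradient descent (SGD) with weight $\alpha$ on a target gradient and weight $1-\alpha$ on the gradient of a reused batch. Their main theorem bounds the excess risk by a term of order $\alpha\log(n/\alpha)/n$ plus a term of order $(1-\alpha)\delta^2$. Here $n$ is the target sample size, and $\delta^2$ is the mean squared error of the reused gradient as an estimate of the target gradient.

The reused data thus enter the bound through one number. The existing proof takes that number apart: it separates the reused gradient into a mean and a fluctuation, tracks both, and merges them again at the end. General analyses of biased SGD make the same separation. Is it needed?

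We show that it is not. Only the target noise has to average out, so it is the only term we separate from the update. Our contributions are the following.

- We prove the main theorem of [1], including its pre-training stage, from one short lemma applied twice. The only outside fact used is the quadratic upper bound for smooth functions.
- We drop the unbiasedness, variance and batch-size conditions on the reused gradient. The bias term improves from $2(1-\alpha)\delta^2/\mu$ to $(1-\alpha)^2\delta^2/(2\mu)$, where $\mu$ is the Polyak–Łojasiewicz (PL) constant.
- Our bound holds for every positive value of the logarithmic factor $\ell$. It implies the inequality printed in [1] for $\ell\ge 1/2$, which includes the range $\ell\ge1$ covered by the original argument. We show that the printed inequality is false for $0<\ell\le1/8$.

## 2 Related Work

Linear convergence under the PL condition goes back to Polyak [3], and Karimi et al. [4] treat unbiased SGD under it. Xu et al. [5] analyze a mixture of original and augmented data with a logarithmic learning rate similar to that of [1].

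The closest work is by Ajalloeian and Stich [6, Lemma 2 and Theorem 6]. They write a gradient oracle as the true gradient plus a deterministic bias plus centered noise. Chayti et al. [7, Theorem 4.1] carry out this analysis for weighted averages of target and auxiliary gradients, and already obtain squared weights. These papers give the shortest earlier route to the theorem that we know. Our Lemma 3 is the estimate of [6] for additive bias and noise, with the bias allowed to be random. We claim no novelty for that estimate. Our contribution is the way it is proved and applied.

Both ingredients of the proof have precedents. The deterministic inequality is that of Friedlander and Schmidt [8, Lemma 2.1], who also allow random errors with nonzero mean. On its own, it would charge the target noise an amount that does not decay with $n$. Passing through a noise-free intermediate point is a device of Kleinberg et al. [9], who use it to study escape from local minima. We leave all the randomness of the reused batch inside that point.

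## 3 Main Results

### 3.1 Theoretical Understanding

**Preliminary.** We keep the setting of [1]. The target and pre-training objectives on $\mathbb R^d$ are
$$F(\theta)=\mathrm E_{\zeta\sim\mathbb P}[f(\theta;\zeta)],\qquad G(\theta)=\mathrm E_{\xi\sim\mathbb Q}[g(\theta;\xi)],$$
and their gradients differ by at most $\Delta$. Let $\theta_*$ minimize $F$. For a possibly random $\theta$, write
$$R(\theta)=\mathrm E[F(\theta)-F(\theta_*)]$$
for its expected excess risk. Appendix A contains the formal statements and complete proofs.

**Value of Pre-trained Model.** Running SGD on $G$ supplies the starting point for fine-tuning.

**Lemma 1 (Informal).** *The pre-trained model $\theta_p$ satisfies $R(\theta_p)\le O(\Delta^2)$.*

**Value of Pre-training Data.** Fix $\alpha\in(0,1]$. Fine-tuning starts from $\theta_1=\theta_p$ and runs
$$\theta_{t+1}=\theta_t-\eta\big[\alpha\nabla f(\theta_t;\zeta_t)+(1-\alpha)\nabla h(\theta_t;\xi_t)\big],\qquad t=1,\dots,n. \tag{1}$$
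Here $\zeta_t$ is a target example, and $\nabla h(\theta_t;\xi_t)$ is the average gradient of a loss $h$ over a batch $\xi_t$ of pre-training examples. The output is $\theta_{f_*}=\theta_{n+1}$.

**Theorem 1 (Informal).** *With the learning rate of [1],*
$$R(\theta_{f_*})\le O\!\left(\frac{\alpha\log(n\Delta^2/\alpha)}{n}+(1-\alpha)^2\delta^2\right).$$

The case $\alpha=1$ is the guarantee for ordinary fine-tuning, which therefore needs no separate proof.

### 3.2 The Proposed Splitting

We write update (1) as two moves:
$$w_t=\theta_t-\eta\big[\alpha\nabla F(\theta_t)+(1-\alpha)\nabla h(\theta_t;\xi_t)\big],$$
$$\theta_{t+1}=w_t-\eta\alpha\big[\nabla f(\theta_t;\zeta_t)-\nabla F(\theta_t)\big].$$
The first is a gradient step with an error. For every realization of the batch, it contracts the excess risk and adds at most $\eta/2$ times the squared error. The second has mean zero given $w_t$, so its cost is of order $\eta^2$. Over the roughly $1/(\eta\mu)$ steps that influence the output, these costs accumulate to the two terms of Theorem 1.

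### 3.3 Comparison of Proof Strategies

All the proofs complete a square, apply the PL condition and solve a linear recursion. The route through [6, 7] takes five further steps:

1. Introduce the mean $\nabla H$ of the reused gradient and center that gradient.
2. Bound the bias $\nabla H-\nabla F$ in terms of $\delta$.
3. Compute the variance of the mixture of the two noises.
4. Expand the second moment of the update into its squared mean and its variance.
5. Convert the variance of the reused batch back into a multiple of $\delta^2$.

The proof in [1] makes a similar decomposition and performs the last step by requiring a large batch. It also uses a separate descent calculation for pre-training. In our proof, one more use of smoothness, at $w_t$, replaces all five steps. The bounds $\delta^2$ and $\sigma^2$ on the reused error and the target noise are then used exactly as they are defined.

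## 4 Conclusion

The excess risk bound for fine-tuning with pre-training data follows by viewing each update as an inexact gradient step followed by centered noise. This view also shows that the reused gradient need not be unbiased for any objective. As in [1], the analysis concerns one pass over fresh target examples. Repeated passes, or a selection rule that inspects target examples before they are used, would need a further argument.

## References

[1] Z. Liu, Y. Xu, Y. Xu, Q. Qian, H. Li, X. Ji, A. B. Chan, and R. Jin. Improved fine-tuning by better leveraging pre-training data. *NeurIPS*, 2022. arXiv:2111.12292.

[2] S. Kotha and P. Liang. Replaying pre-training data improves fine-tuning. arXiv:2603.04964, 2026.

[3] B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3(4), 1963.

[4] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

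[5] Y. Xu, A. Noy, M. Lin, Q. Qian, H. Li, and R. Jin. WeMix: How to better utilize data augmentation. arXiv:2010.01267, 2020.

[6] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[7] E. M. Chayti, S. P. Karimireddy, S. U. Stich, N. Flammarion, and M. Jaggi. Linear speedup in personalized collaborative learning. arXiv:2111.05968, 2021.

[8] M. P. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.*, 34(3), 2012.

[9] R. Kleinberg, Y. Li, and Y. Yuan. An alternative view: When does SGD escape local minima? *ICML*, 2018.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A Detailed Generalization Analysis

The four assumptions are those of [1]. The constants $\Delta,\sigma,L,\mu$ are positive, and each condition holds for all $\theta,\theta'\in\mathbb R^d$.

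**Assumption 1.** $\|\nabla F(\theta)-\nabla G(\theta)\|\le\Delta$.

**Assumption 2 (Stochastic gradients).** $\mathrm E_\zeta[\nabla f(\theta;\zeta)]=\nabla F(\theta)$ and $\mathrm E_\zeta\|\nabla f(\theta;\zeta)-\nabla F(\theta)\|^2\le\sigma^2$. The same holds for $g$ and $G$.

**Assumption 3 (Smoothness).** $\|\nabla F(\theta')-\nabla F(\theta)\|\le L\|\theta'-\theta\|$.

**Assumption 4 (PL condition).** $2\mu(F(\theta)-F(\theta_*))\le\|\nabla F(\theta)\|^2$.

Assumption 3 gives the quadratic upper bound [10, Lemma 1.2.3]
$$F(\theta')\le F(\theta)+\langle\nabla F(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2. \tag{2}$$
Taking $\theta'=\theta-\nabla F(\theta)/L$ shows that $\|\nabla F(\theta)\|^2\le2L(F(\theta)-F(\theta_*))$. So we may assume $\mu\le L$, since otherwise $F$ is constant and there is nothing to prove.

As in [1], the model $\theta_p$ is obtained from a fixed point $\theta_0$ by $T$ steps of SGD on $G$, each using a fresh example. The learning rate and the number of steps satisfy
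$$\eta_p=\frac1L\min\Big\{1,\frac{\Delta^2}{2\sigma^2}\Big\},\qquad e^{-\eta_p\mu T}R(\theta_0)\le\frac{\Delta^2}{4\mu}. \tag{3}$$
The proof in [1] imposes the stronger condition with $T/2$ in place of $T$.

In (1), the example $\zeta_t\sim\mathbb P$ is drawn independently of $(\theta_t,\xi_t)$. We let $\delta\ge0$ be any number such that
$$\mathrm E\|\nabla h(\theta_t;\xi_t)-\nabla F(\theta_t)\|^2\le\delta^2,\qquad t=1,\dots,n. \tag{4}$$
The maximum that defines $\delta^2$ in [1] satisfies (4). Nothing else is assumed about $h$ or the batches.

**Lemma 2 (Formal Version of Lemma 1).** *Under Assumptions 1–4, $R(\theta_p)\le\Delta^2/\mu$.*

**Theorem 2 (Formal Version of Theorem 1).** *Let Assumptions 1–4 hold. Set*
$$\ell=\log\frac{n\mu\Delta^2}{2\alpha L\sigma^2},\qquad \eta=\frac{2\ell}{n\mu},$$
*and suppose $0<\eta\le1/L$. Then*
$$R(\theta_{f_*})\le\frac{\alpha L\sigma^2}{n\mu^2}\big(2e^{-\ell}+\alpha\ell\big)+\frac{(1-\alpha)^2\delta^2}{2\mu}. \tag{5}$$
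*In particular, for $\ell\ge1/2$ we have the inequality of [1, Theorem 2]:*
$$R(\theta_{f_*})\le\frac{4\alpha L\sigma^2}{n\mu^2}\log\frac{n\mu\Delta^2}{2\alpha L\sigma^2}+\frac{2(1-\alpha)\delta^2}{\mu}. \tag{6}$$

### A.1 Proofs

#### A.1.1 The Splitting Lemma

**Lemma 3.** *Let Assumptions 3 and 4 hold, and let $0<\eta\le1/L$. Suppose that $\theta_{t+1}=\theta_t-\eta(v_t+z_t)$ for $t=1,\dots,N$, where the random vectors $v_t,z_t$ satisfy*
$$\mathrm E\|v_t-\nabla F(\theta_t)\|^2\le\beta^2,\qquad \mathrm E[z_t\mid\theta_t,v_t]=0,\qquad \mathrm E\|z_t\|^2\le\nu^2.$$
*If $R(\theta_1)<\infty$, then*
$$R(\theta_{N+1})\le e^{-\eta\mu N}R(\theta_1)+B,\qquad\text{where } B=\frac{\beta^2+\eta L\nu^2}{2\mu}.$$

*Proof.* Put $w_t=\theta_t-\eta v_t$. By (2) and $L\le1/\eta$,
$$F(w_t)-F(\theta_t)\le-\eta\langle\nabla F(\theta_t),v_t\rangle+\tfrac\eta2\|v_t\|^2=\tfrac\eta2\|v_t-\nabla F(\theta_t)\|^2-\tfrac\eta2\|\nabla F(\theta_t)\|^2.$$
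The PL condition therefore gives
$$R(w_t)\le(1-\eta\mu)R(\theta_t)+\tfrac12\eta\beta^2.$$
Next apply (2) from $w_t$ to $\theta_{t+1}=w_t-\eta z_t$. Given $(\theta_t,v_t)$, the point $w_t$ is fixed and the linear term has mean zero. Hence
$$R(\theta_{t+1})\le R(w_t)+\tfrac12\eta^2L\nu^2.$$
Together these say that $R(\theta_{t+1})-B\le(1-\eta\mu)(R(\theta_t)-B)$. Iterate, and use $0\le1-\eta\mu\le e^{-\eta\mu}$ and $B\ge0$. ∎

#### A.1.2 Proof of Lemma 2

*Proof.* Apply Lemma 3 to the pre-training iterates, with $v_t=\nabla G(\theta_t)$ and $z_t=\nabla g(\theta_t;\xi_t)-\nabla G(\theta_t)$. Assumptions 1 and 2 allow $\beta=\Delta$ and $\nu=\sigma$. By (3),
$$R(\theta_p)\le\frac{\Delta^2}{4\mu}+\frac{\Delta^2+\Delta^2/2}{2\mu}=\frac{\Delta^2}{\mu}.\qquad∎$$

#### A.1.3 Proof of Theorem 2

*Proof.* Apply Lemma 3 to (1), with
$$v_t=\alpha\nabla F(\theta_t)+(1-\alpha)\nabla h(\theta_t;\xi_t),\qquad z_t=\alpha\big[\nabla f(\theta_t;\zeta_t)-\nabla F(\theta_t)\big].$$
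By (4), Assumption 2 and the independence of $\zeta_t$, its hypotheses hold with $\beta=(1-\alpha)\delta$ and $\nu=\alpha\sigma$. Since $\eta\mu n=2\ell$, Lemma 2 yields
$$R(\theta_{f_*})\le e^{-2\ell}\frac{\Delta^2}{\mu}+\frac{\alpha^2L\sigma^2\ell}{n\mu^2}+\frac{(1-\alpha)^2\delta^2}{2\mu}.$$
This is (5), because $\Delta^2/\mu=2e^{\ell}\alpha L\sigma^2/(n\mu^2)$ by the definition of $\ell$. For $\ell\ge1/2$ we have $2e^{-\ell}<3/2\le3\ell$, and (6) follows. ∎

### A.2 Remarks on the Hypotheses

The proof is complete. The following remarks check that our hypotheses lose nothing against [1].

**The original argument needs $\ell\ge1$.** Write $A=\alpha L\sigma^2/(n\mu^2)$. After the learning rate is substituted in [1], the initial error contributes $2A$ and the target noise contributes $2A\ell$. Their sum is then bounded by $4A\ell$, which is valid exactly when $\ell\ge1$.

**Some lower bound on $\ell$ is necessary for (6).** Fix $n\ge1$ and $0<\ell\le1/8$, and take $d=\alpha=1$ and $\sigma^2=ne^{-\ell}/2$. Let $\zeta=\pm\sigma$ with equal probability, and set
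$$f(\theta;\zeta)=\tfrac12\theta^2+\zeta\theta,\qquad g=h=\tfrac12(\theta-1)^2,\qquad\theta_0=1.$$
All assumptions of [1] hold with $L=\mu=\Delta=\delta=1$. The logarithmic factor equals $\ell$, the learning rate is $2\ell/n\le1$, and $\theta_p=1$. Bernoulli's inequality gives
$$\mathrm E[\theta_{f_*}]=(1-2\ell/n)^n\ge1-2\ell\ge3/4,$$
so $R(\theta_{f_*})\ge9/32$. The right side of (6), however, is $2\ell e^{-\ell}<1/4$. We do not determine the best threshold between $1/8$ and $1/2$.

**The two samples within a step may be dependent.** Suppose that $\zeta_t$ is independent of $\theta_t$ but is coupled with $\xi_t$. Let $u_t$ be the bracket in (1), and apply Lemma 3 with $v_t=\mathrm E[u_t\mid\theta_t]$ and $z_t=u_t-v_t$. Jensen's inequality allows $\beta=(1-\alpha)\delta$. Since the conditional mean minimizes mean squared error and the squared norm is convex,
$$\mathrm E\|z_t\|^2\le\mathrm E\|u_t-\nabla F(\theta_t)\|^2\le\alpha\sigma^2+(1-\alpha)\delta^2.$$
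Using $\eta L\le1$, we obtain $R(\theta_{f_*})\le A(2e^{-\ell}+\ell)+(1-\alpha)\delta^2/\mu$. Thus (6) holds for $\ell\ge1/2$ in this case too.
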